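# A short proof of Hole's variant of a theorem of Vapnik

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hole's form of Vapnik's theorem on relative deviations of estimated probabilities. It uses one symmetrization, and needs only the mean and variance of the binomial distribution. The result is also stronger: the auxiliary parameters $\beta$ and $\tau$ in Hole's bound may both be taken to be zero.

## 1. Introduction

Vapnik's theorem [8] bounds the probability of a relative deviation larger than $\delta$, in a sample of length $m$, by a constant times $\Delta(2m)e^{-m\delta^2/4}$, where $\Delta$ is the growth function of the class of sets considered. Anthony and Shawe-Taylor [1] obtained the constant 4. Our subject is theorem 1 of Hole [5]. It has the constant 2, and it exploits prior knowledge that the sets have probability at least $1-\alpha$.

The classical proofs [1] [3] [5] [8] need the fact that a binomial variable with mean above 1 reaches its mean with probability at least $1/4$. The paper [4] is devoted to proving this. Hole uses two further tools: a sharpened hypergeometric tail estimate, and, to handle $\alpha$, Vapnik's theorem on absolute deviations.

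The closest earlier work, and the simplest proof known to us for $\alpha=1$, is that of Portier [7], who gets the constant $3/2$. He avoids the binomial inequality by applying Jensen's inequality to the exponential of a two-sample statistic (see [2] [6] for earlier convexity arguments). That exponential is not always convex. His proof therefore needs a calculus lemma giving a range of convexity, and a second symmetrization, with another test function, for sets outside that range. The parameter $\alpha$ is not treated, and adding it by Hole's method would take one more uniform convergence bound.

We keep Portier's exponential, and the coordinate swaps of [1] and [7]. The new step is to cut the exponential off and bound it from below by a parabola, as in the usual proofs of Chebyshev-type inequalities. This removes the convexity lemma and the division into cases. The same cut-off takes care of $\alpha$, so no second uniform convergence bound is needed.

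The whole proof consists of theorem 1 and two short lemmas, and it quotes no result from these papers. Section 4 gives the consequence for learning. Section 5, which the main proof does not use, covers Hole's second theorem and lowers Portier's constant to 1 for $m\ge 4/\delta^2$.

## 2. Notation

We follow [5]. Let $P$ be a probability measure on $X$, with product measures $P^n$ on the product $\sigma$-algebras. The *trace* of $r\subseteq X$ on a sample $x\in X^n$ is $x\cap r=\{i\mid x_i\in r\}$, and $\hat P_x(r)=\operatorname{card}(x\cap r)/n$. For a class $R$ of measurable sets, put

$$\Delta_R^{[t]}(x)=\operatorname{card}\{x\cap r\mid r\in R,\ \hat P_x(r)\ge t\},\qquad \Delta_R^{[t]}(n)=\max_{x\in X^n}\Delta_R^{[t]}(x).$$

The superscript is dropped when $t\le0$. For $z=(x,y)\in X^n\times X^n$, let $k_r(z)$ and $l_r(z)$ be the numbers of coordinates of $x$ and of $y$, respectively, that lie *outside* $r$.

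The class $R$ is *well behaved* if, for every $n$ and every $\delta>0$, the sets

$$\Big\{x\ \Big|\ \sup_{r\in R}\frac{\hat P_x(r)-P(r)}{\sqrt{1-P(r)}}>\delta\Big\}\qquad\text{and}\qquad\Big\{z\ \Big|\ \sup_{r\in R}K_r(z)>\delta\Big\}$$

are measurable, where

$$K_r(z)=\frac{\hat P_x(r)-\hat P_y(r)}{\sqrt{1-\hat P_z(r)+2/n}}.$$

This is Hole's condition; he leaves the quantifier on $n$ implicit and uses it for $n=m$ and $n=2m$. A set with $P(r)=1$ never counts as having relative deviation greater than $\delta$.

## 3. Basic results

Fix $\alpha\in[0,1]$, $\delta>0$ and an integer $m\ge4/\delta^2$. Let $\nu$ be a probability measure on $X^m\times S$ with marginal $P^m$ on $X^m$. Let $\phi$ map $X^m\times S$ onto a well behaved class $R$, and suppose that

$$A(\phi)=\nu\left\{\frac{\hat P_x(\phi(x,\sigma))-P(\phi(x,\sigma))}{\sqrt{1-P(\phi(x,\sigma))}}>\delta\right\}$$

is defined. Every map that is *good* in the sense of [5] meets these requirements. Hole's theorem says that if $P(r)\ge1-\alpha$ for all $r\in R$, then for each $\beta\in[0,1]$ we have $A(\phi)<2\Delta e^{-m\delta^2/4}$, where

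$$\Delta=\tau\Delta_R(2m)+(1-\tau)\Delta_R^{[1-\alpha-\beta]}(2m),\qquad 0\le\tau<\min\{1,\,7\Delta_R(4m)e^{-m\beta^2/2}\}.\tag{1}$$

For $\lambda>0$ and $z\in X^{2m}$, define

$$G(z)=\max\left\{\exp\Big(\lambda\,\frac{l_r(z)-k_r(z)}{\sqrt{k_r(z)+l_r(z)}}\Big)\ \middle|\ r\in R,\ \ k_r(z)<l_r(z),\ \ k_r(z)+l_r(z)\le2m\alpha\right\},$$

with $G(z)=0$ if no $r$ qualifies.

**Lemma 1.** *Let $Y$ be a random variable with $EY=0$ and $EY^2\le v\le1/2$, and let $b\ge1$. Then*

$$E\big[e^{bY}\mathbf 1_{\{|Y|<1\}}\big]\ge e^{-(b+1)v}.$$

**Lemma 2.** *The function $G$ is measurable, and*

$$\int G\,dP^{2m}\le\Delta_R^{[1-\alpha]}(2m)\,e^{\lambda^2/2}.$$

The proofs are in appendices 1 and 2.

**Theorem 1.** *If $P(\phi(x,\sigma))\ge1-\alpha$ for all $(x,\sigma)$, then*

$$A(\phi)<2\Delta_R^{[1-\alpha]}(2m)\,e^{-m\delta^2/4}.$$

*In particular, $A(\phi)<2\Delta e^{-m\delta^2/4}$ for every choice of $\beta$ and $\tau$ in (1).*

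**Proof.** Put $u=m\delta^2\ge4$, $b=(u-1)/2$ and $\lambda=b\sqrt{2/u}$. Fix $(x,\sigma)$ in the event defining $A(\phi)$, and let $r=\phi(x,\sigma)$. Let $k$ be the number of coordinates of $x$ outside $r$, and put $\mu=m(1-P(r))$ and $d=\mu-k$. By assumption,

$$d>\sqrt{u\mu}\qquad\text{and}\qquad0<\mu\le m\alpha .$$

Draw $y$ from $P^m$, and let $l$ be the number of its coordinates outside $r$. Then $l$ has mean $\mu$ and variance at most $\mu$. So $Y=(l-\mu)/d$ satisfies $EY=0$ and $EY^2\le1/u$. When $|Y|<1$, we have

$$l-k=d(1+Y)>0,\qquad k+l=2\mu-d(1-Y)<2\mu\le2m\alpha .\tag{2}$$

In that case $r$ qualifies in the definition of $G(x,y)$, and

$$G(x,y)\ge\exp\Big(\lambda\,\frac{d(1+Y)}{\sqrt{2\mu}}\Big)\ge e^{b(1+Y)} .$$

Lemma 1 with $v=1/u$ now gives

$$\int G(x,y)\,dP^m(y)\ge e^{\,b-(b+1)/u}.\tag{3}$$

Condition (3) involves $x$ alone, so $A(\phi)$ is at most its probability under $P^m$. By Markov's inequality and lemma 2,

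$$A(\phi)\le\Delta_R^{[1-\alpha]}(2m)\exp\Big(\frac{b^2}u-b+\frac{b+1}u\Big)=\Delta_R^{[1-\alpha]}(2m)\exp\Big(-\frac u4+\frac12+\frac3{4u}\Big).$$

Since $u\ge4$, we have $\frac12+\frac3{4u}\le\frac{11}{16}<\ln2$. Also $\Delta_R^{[1-\alpha]}(2m)\ge1$, because $\hat P_z(r)$ has mean at least $1-\alpha$ for each $r\in R$. This proves the first claim. The second follows from

$$\Delta_R^{[1-\alpha]}(2m)\le\Delta_R^{[1-\alpha-\beta]}(2m)\le\Delta_R(2m).\quad\blacksquare$$

**Remark.** The inequality $k+l<2\mu$ in (2) does two jobs. It replaces the random denominator $\sqrt{k+l}$ by a constant, so that the exponent becomes linear in $l$. It also shows that the trace of $r$ is among those counted by $\Delta_R^{[1-\alpha]}$. We need this only for the one set $r$ selected by $(x,\sigma)$. In [5] the corresponding property is required of all $r\in R$ at once, which is the source of $\beta$, $\tau$ and $\Delta_R(4m)$.

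**Corollary 1 (Supremum form).** *For every nonempty well behaved class $R$,*

$$P^m\left\{\sup_{r\in R}\frac{\hat P_x(r)-P(r)}{\sqrt{1-P(r)}}>\delta\right\}<2\Delta_R(2m)e^{-m\delta^2/4}.$$

**Proof.** Take $\alpha=1$. The argument above gives (3) whenever some $r\in R$ has relative deviation greater than $\delta$ on $x$, and the rest is unchanged. ■

## 4. An application to learning

Think of $x$ as a training sequence, of $\sigma$ as the randomness in a learning algorithm, and of $\phi(x,\sigma)$ as the set on which the learned function is correct. The true error is then $\mathrm{er}=1-P(\phi(x,\sigma))$, and the training error is $\widehat{\mathrm{er}}=1-\hat P_x(\phi(x,\sigma))$. We assume both to be measurable.

**Corollary 2.** *Let $\gamma\in[0,1)$, $\epsilon\in(0,1)$ and $m\ge4/(\epsilon(1-\gamma)^2)$. If $\mathrm{er}\le\alpha$ everywhere, then*

$$\nu\{\mathrm{er}>\epsilon\text{ and }\widehat{\mathrm{er}}\le\gamma\epsilon\}<2\Delta_R^{[1-\alpha]}(2m)\,e^{-\epsilon m(1-\gamma)^2/4}.$$

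**Proof.** On this event, $\mathrm{er}-\widehat{\mathrm{er}}\ge(1-\gamma)\,\mathrm{er}>(1-\gamma)\sqrt{\epsilon}\sqrt{\mathrm{er}}$. Apply theorem 1 with $\delta=(1-\gamma)\sqrt\epsilon$. ■

Dividing by $\nu\{\widehat{\mathrm{er}}\le\gamma\epsilon\}$ gives the conditional bound in corollary 2 of [5]. Only error patterns with at most $2m\alpha$ errors on $2m$ points are now counted.

## 5. A variant with constant one

The factor 2 can be removed if the cut-off is given up. Here we do use Jensen's inequality, as in [7], but with a hyperbolic cosine in place of the exponential, so that convexity holds everywhere. The linearization in (4) below is used by Panchenko [6]. A hyperbolic cosine of a self-normalized statistic occurs, for another purpose, in the proof of theorem 3.1 of Catoni [2]. We write $\int^*$ for the outer integral.

**Theorem 2.** *Let $R$ be nonempty and well behaved, and let $m\ge4/\delta^2$. Each of the sets*

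$$D_+=\{x\in X^m\mid\hat P_x(r)-P(r)>\delta\sqrt{1-P(r)}\text{ for some }r\in R\},$$

$$D_-=\{x\in X^m\mid P(r)-\hat P_x(r)>\delta\sqrt{1-\hat P_x(r)}\text{ for some }r\in R\}$$

*has outer probability less than $e^{-m\delta^2/4}\int^*\Delta_R(z)\,dP^{2m}(z)$.*

**Proof.** Put $u=m\delta^2$ and $\lambda=\sqrt{u/2}$. For real $k,l\ge0$, let

$$f(k,l)=\sup_{s\ge0}\,[\,2s(l-k)-s^2(k+l)\,].\tag{4}$$

This equals $(l-k)^2/(k+l)$ if $l>k$, and $0$ otherwise. Being a supremum of linear functions, $f$ is convex. Hence so is

$$h=\cosh(\lambda\sqrt f)-1=\sum_{j\ge1}\frac{\lambda^{2j}f^j}{(2j)!}.$$

Let $H(z)=\max_{r\in R}h(k_r(z),l_r(z))$. It is measurable for the same reason as $G$.

Let $x\in D_+$ with witness $r$, and define $k$ and $\mu$ as before. Then $\mu-k>\sqrt{u\mu}$, so $f(k,\mu)>\lambda^2$. By Jensen's inequality,

$$\int H(x,y)\,dP^m(y)\ge h(k,\mu)>\cosh(\lambda^2)-1.$$

For $x\in D_-$ we have $k-\mu>\sqrt{uk}$ instead. Then $f(\mu,k)>\lambda^2$, and the same lower bound holds for $\int H(y,x)\,dP^m(y)$.

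Now average $H$ over swaps as in appendix 2. The sum $\sum\varepsilon_ic_i$ there is symmetrically distributed, so by (5) each trace contributes at most $(e^{\lambda^2/2}-1)/2$. Write $w=e^{-\lambda^2/2}=e^{-u/4}$. Markov's inequality bounds the outer probability of either set by $\int^*\Delta_R(z)\,dP^{2m}(z)$ times

$$\frac{e^{\lambda^2/2}-1}{2(\cosh(\lambda^2)-1)}=\frac{w}{1+w(1-w-w^2)}.$$

This factor is less than $w$, since $w\le1/e$. ■

**Corollary 3.** *Under the hypothesis of theorem 1, for each $\beta\in[0,1]$ there is a $\tau$ as in (1) with $A(\phi)<\Delta e^{-m\delta^2/4}$.*

**Proof.** Following [5], let $U$ consist of those $z\in X^{2m}$ with $\hat P_z(r)<1-\alpha-\beta$ for some $r\in R$, and let $\tau$ be its outer probability. Off $U$ we have $\Delta_R(z)\le\Delta_R^{[1-\alpha-\beta]}(2m)$. So the integral in theorem 2 is at most $\Delta$, and the bound for $D_+$ gives the stated inequality.

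If $m\beta^2\ge2$, the bound for $D_-$, with $2m$ and $\beta$ in place of $m$ and $\delta$, gives $\tau<\Delta_R(4m)e^{-m\beta^2/2}$. Otherwise $\tau\le1<7e^{-m\beta^2/2}$. Finally, if $\tau=1$ we may decrease it slightly, since the stated inequality is strict. ■

Theorem 2 of [5] is this bound with $P(r)$ rounded up to a multiple of $1/m$ in the definition of $A(\phi)$. Rounding up can only shrink the event, since $(\mu-k)/\sqrt\mu$ increases with $\mu$. So that theorem follows as well.

## Appendix 1: Proof of lemma 1

Consider the parabola

$$Q(t)=(1-t)\big(1+(b+1)(t+v)\big).$$

We have $EQ(Y)=1+(b+1)(v-EY^2)\ge1$. The roots of $Q$ are $1$ and $-v-1/(b+1)\ge-1$. It is positive only between them, where both factors are positive. Applying $1+s\le e^s$ to each factor there, we get

$$Q(t)\le e^{bt+(b+1)v}\,\mathbf 1_{\{|t|<1\}}\qquad\text{for all real }t.$$

Put $t=Y$ and take expectations. ■

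## Appendix 2: Proof of lemma 2

For $z=(x,y)$ and $\varepsilon\in\{-1,1\}^m$, let $z^\varepsilon$ be obtained by swapping $x_i$ and $y_i$ whenever $\varepsilon_i=-1$. Swapping preserves both $P^{2m}$ and $k_r+l_r$. If $k_r(z)+l_r(z)>0$, then

$$\frac{l_r(z^\varepsilon)-k_r(z^\varepsilon)}{\sqrt{k_r(z^\varepsilon)+l_r(z^\varepsilon)}}=\sum_{i=1}^m\varepsilon_ic_i,\qquad\text{where}\quad c_i=\frac{\mathbf 1_r(x_i)-\mathbf 1_r(y_i)}{\sqrt{k_r(z)+l_r(z)}}.$$

Each pair with $c_i\ne0$ contains a point outside $r$, so $\sum c_i^2\le1$. Since $\cosh s\le e^{s^2/2}$,

$$2^{-m}\sum_\varepsilon\exp\Big(\lambda\sum_i\varepsilon_ic_i\Big)=\prod_i\cosh(\lambda c_i)\le e^{\lambda^2/2}.\tag{5}$$

The vector $c$ depends only on the trace $z\cap r$, and at most $\Delta_R^{[1-\alpha]}(2m)$ traces have $k_r+l_r\le2m\alpha$. Bounding the maximum in $G$ by a sum over these traces gives

$$2^{-m}\sum_\varepsilon G(z^\varepsilon)\le\Delta_R^{[1-\alpha]}(2m)\,e^{\lambda^2/2}.$$

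Integration over $z$ proves the inequality.

Measurability is clear for countable $R$, and we check that Hole's condition also suffices. The empty and full traces have $k_r=l_r$ and do not enter $G$. So it is enough that $\{z\mid z\cap r=I\text{ for some }r\in R\}$ be measurable for each nonempty proper $I\subset\{1,\dots,2m\}$. Form $z'\in X^{4m}$ by listing the $z_i$ with $i\in I$ in the first half and the others in the second, with fixed repetitions to fill both halves. Then $z\cap r=I$ exactly when $(k_r(z'),l_r(z'))=(0,2m)$. Among the finitely many possible pairs $(k,l)$, this one alone maximizes $K_r(z')=(l-k)/\sqrt{m(k+l+4)}$. The set in question is therefore $\{z\mid\sup_rK_r(z')>\eta\}$ for a suitable $\eta>0$, and this is measurable. ■
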